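# The Worst Case Complexity of Bellman's Equation for Arbitrary Transition Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic algorithms that compute, at a given state, the solution of Bellman's equation or of any quasilinear contraction problem with $m$ actions and discount factor $\beta$. The rewards are functions of $d$ variables from a compact, convex and symmetric class. The Markov transition kernels are *arbitrary*. We prove that the worst case number of function evaluations equals, up to a logarithmic change of accuracy, the number needed to approximate the rewards in $L_q$ for the least favorable probability measure, where $q=\max\{1,\ln m/\ln(1/\beta)\}$. We also prove that the total cost is polynomial in $d$ and $\varepsilon^{-1}$ *if and only if* the fat-shattering dimension of the class is polynomially bounded. Both results have counterparts for unknown Lipschitz laws of motion. For weighted Sobolev spaces, strong tractability holds iff the weights are summable, and we find the strong exponent of information exactly. It does not depend on $m$ and $\beta$ as long as $m\beta^2\le1$, and it grows beyond this threshold.

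## 1 Introduction

A discounted decision problem with $m$ actions leads to Bellman's equation $V=\max_k(u_k+\beta E_kV)$, where the $u_k$ are rewards and the $E_k$ are conditional expectation operators. We ask when a deterministic algorithm can compute $V$ at a given state, with guaranteed error $\varepsilon$, at a cost polynomial in $\varepsilon^{-1}$ and in the number $d$ of state variables. Such a problem is called *tractable*. It is *strongly tractable* if the bound does not involve $d$, and the infimum of the possible powers of $\varepsilon^{-1}$ is then its *strong exponent*.

Chow and Tsitsiklis [9] showed that Lipschitz data lead to a cost exponential in $d$. Rust [19] avoided this by randomization. Rust, Traub and Woźniakowski [20] asked whether special structure can take the place of randomization. They introduced quasilinear contraction mappings, which include the Bellman operator, and gave sufficient conditions for strong tractability.

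Their conditions are restrictive in two ways. First, the iterates and the fixed point must stay in a space of smooth functions, and the maximum generally destroys smoothness. In the 1998 version of [20], to which we refer, this condition is verified only when all actions share one transition density, so that the equation is linear. Second, state-dependent densities must have norms bounded independently of $d$. Bray [7] showed that the related assumptions of [19] force almost all state variables to behave like independent uniform noise. For randomized algorithms the restrictions on the dynamics were removed by Beck, Jentzen, Kleinberg and Kruse [4]. To our knowledge the worst case question has remained open.

We answer it for every compact, convex and symmetric class $F_d$ of rewards, with no assumption on the kernels or on the fixed point. There are three main results.

(a) The problem is (strongly) tractable for all kernels iff the fat-shattering dimension of $F_d$ is polynomially bounded (independently of $d$). The cost includes arithmetic operations. The same condition governs models in which the laws of motion are unknown and Lipschitz.

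(b) In terms of function evaluations, the problem is equivalent to a *linear* one, namely approximation of $F_d$ in $L_q$ with
$$q=\max\left\{1,\ \frac{\ln m}{\ln(1/\beta)}\right\}.\tag{1}$$
Thus the number of actions and the discount factor select a norm. There is a similar equivalence for unknown laws of motion.

(c) For the weighted Sobolev spaces of [20, 21], strong tractability holds iff the weights are summable. If $p_\gamma$ is their sum-exponent, the strong exponent of information is exactly
$$\left(\min\Big\{1,\frac1{2p_\gamma}\Big\}-\frac12+\frac1{\max\{2,q\}}\right)^{-1}.$$
For any bounded reproducing kernel, weighted or not, it is at most $\max\{2,q\}$.

We indicate the closest earlier work. The ratio in (1) occurs in the lower bound of Kearns, Mansour and Ng [14] for planning with a simulator. The threshold $m\beta^2=1$ was found by Bubeck and Munos [8] for open loop planning with noisy rewards. Belomestny [5, 6] determined simulation exponents for Lipschitz and Hölder models, in [6] exactly for fixed $d$. Long and Han [15] bounded the error of learning from noisy data in a reproducing kernel Hilbert space in terms of the reachable state distributions. All of these concern randomized or statistical settings and particular classes. In (b) the data are exact, the guarantee is deterministic, and the class is arbitrary.

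Several of our tools are borrowed. The recursion in Section 3 is a variant of those in [4, 5]. Fixing the random numbers and controlling the result by covering numbers is the idea of Ng and Jordan [17]; see [13] for a related neural network representation of value functions. Propagation of $L_p$ errors by a change of measure goes back to Munos [16], and the comparison of nonlinear problems with approximation to Wasilkowski [22].

As in [20], quantities that do not depend on the unknown functions may be precomputed. The algorithm for (a) needs one table of shocks. A random table works for the whole class with probability at least $1/2$, but we do not exhibit an explicit one. Our exact exponents count function evaluations. For the total cost we obtain polynomial bounds and do not determine the exact exponent.

Section 2 defines the problems and Section 3 presents the algorithm. Section 4 proves (a) by way of the *IID* case. Sections 5 and 6 prove (b) for known and unknown transition laws, and Section 7 proves (c).

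## 2 Quasilinear Problems and Structural Models

Throughout, $S_d=[0,1]^d$, $m\ge2$, $\beta,\varepsilon\in(0,1)$ and $B=1/(1-\beta)$. A class $F$ is *admissible* if it is a nonempty, compact, convex and symmetric subset of the unit ball of $C(S_d)$.

Following [20], $f:\mathbb R^m\to\mathbb R$ is *quasilinear* if it is nondecreasing in each argument and $f(x_1+c,\dots,x_m+c)=f(x)+c$. These properties imply
$$|f(x)-f(y)|\le\max_k|x_k-y_k|.\tag{2}$$
We assume $f(0)=0$, which only shifts the fixed point by a known constant. The main examples are the maximum and the smoothed maximum $f_\sigma(x)=\sigma\ln\big(m^{-1}\sum_ke^{x_k/\sigma}\big)$ with $\sigma>0$.

**Definition 1:** A *quasilinear problem* consists of a quasilinear $f$, a state $s_0\in S_d$, and Borel Markov kernels $P_1,\dots,P_m$ on $S_d$ with expectation operators $E_k$. For $u\in F^m$ let $V_u$ be the bounded solution of
$$V=f(u_1+\beta E_1V,\dots,u_m+\beta E_mV).$$
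An algorithm knows the problem and $F$, and evaluates the vector $u$ at adaptively chosen points. By $n(\varepsilon,F)$ we denote the least $n$ such that, for every quasilinear problem, some deterministic algorithm with at most $n$ evaluations computes $V_u(s_0)$ to within $\varepsilon$ for all $u\in F^m$.

In the next definition the unknown functions may also enter the law of motion.

**Definition 2:** A *structural model* with $M$ primitives consists of a quasilinear $f$, a measurable space $Z$ with a metric and an initial state $z_0$, a probability space $(\Xi,\mu)$ of shocks, and measurable maps
$$x_k(z,\xi)\in S_d,\qquad \pi_k(z,\xi,y)\in[-1,1],\qquad T_k(z,\xi,y)\in Z .$$
Here $y\in[-1,1]^M$, and $\pi_k,T_k$ are 1-Lipschitz in $y$ for the maximum norm. For $u\in F^M$, substituting $y=u(x_k(z,\xi))$ gives the reward $\pi_k^u(z,\xi)$ and the next state $T_k^u(z,\xi)$. We let $V_u$ be the bounded fixed point of
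$$\Gamma_u(V)(z)=f\left(\Big(\int\big[\pi_k^u(z,\xi)+\beta V(T_k^u(z,\xi))\big]\,\mu(d\xi)\Big)_{k=1}^m\right).$$
The model has *constant* $L\ge1$ if all $\pi_k^u(\cdot,\xi)$ and $T_k^u(\cdot,\xi)$ are $L$-Lipschitz. We define $n_{L,M}(\varepsilon,F)$ as in Definition 1, over all such models.

Note that $|V_u|\le B$. Here are two examples.

1. *Known kernels.* Every quasilinear problem is a structural model with $M=m$ and $L=1$. Give $Z=S_d$ its Borel sets and the metric in which distinct points have distance 2. Put $x_k=z$ and $\pi_k=y_k$. Represent $P_k(\cdot|z)$ as the law of a measurable function $T_k(z,\xi)$ of a uniform variable $\xi$.

2. *Unknown dynamics.* Let $Z=\Xi=[0,1]^{d/2}$ with the maximum norm, and $x_k=(z,\xi)$. Let each reward be one of the primitives, and let each coordinate of each $T_k$ be another, truncated to $[0,1]$. Then $M=m(1+d/2)$, and the model has constant $L$ if the members of $F$ are $L$-Lipschitz.

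The *total cost* counts evaluations of $u$, evaluations of the known maps $f,x_k,\pi_k,T_k$, arithmetic operations and comparisons, at one step each. The *information* cost counts only evaluations of $u$.

We use two measures of the size of $F$. For $0<r<\infty$ let
$$a_n(F,r)=\sup_\nu\ \inf_{|X|\le n}\ \sup\big\{\|g\|_{L_r(\nu)}:\ g\in F,\ g|_X=0\big\},$$
where $\nu$ runs over the probability measures on $S_d$ and $X\subset S_d$. For admissible $F$ this is, up to a factor depending only on $r$, the minimal error of $L_r$ approximation from $n$ function values. Put
$$N_r(\varepsilon,F)=\min\{n:\ a_n(F,r)<\varepsilon\}.$$

Points $t_1,\dots,t_N$ are *$\eta$-shattered* by $F$ if there are levels $c_i$ such that each $\sigma\in\{\pm1\}^N$ admits $g_\sigma\in F$ with $\sigma_i(g_\sigma(t_i)-c_i)\ge\eta$ for all $i$. The largest such $N$ is the *fat-shattering dimension* $\operatorname{fat}(\eta,F)$.

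We need the following form of a theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [1]; see [2, Theorem 12.8]. For any class $F$ bounded by 1, any $N$ points and $0<\eta\le1$, one can split $F$ into at most
$$\exp\big(C(1+\operatorname{fat}(\eta/8,F))\ln^2(2N/\eta)\big)\tag{3}$$
parts, so that members of one part differ by at most $\eta$ at each of the points. The constant $C$ is absolute.

## 3 Algorithms

Fix a structural model. We first define a random estimate $Y_{h,l}(z)$ of $\Gamma_u^h(0)(z)$. It is zero if $h=0$ or $l=0$. Otherwise it is $f(Q_1,\dots,Q_m)$ truncated to $[-B,B]$, where
$$Q_k=\sum_{j=1}^l\frac1{16^{l-j}}\sum_{i=1}^{16^{l-j}}\Big[\mathbf 1_{\{j=1\}}\pi_k^u(z,\xi)+\beta\big(Y_{h-1,j}(z')-Y_{h-1,j-1}(z')\big)\Big].\tag{4}$$
Each summand has its own independent shock $\xi$, and $z'=T_k^u(z,\xi)$. Each recursive call uses fresh shocks. The shape of the recursion does not depend on $u$ or $z$, so all shocks can be listed in advance in a *table*.

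We need three estimates. Let $e_{h,l}$ be the supremum over $z$ of the root mean square error of $Y_{h,l}(z)$. The expectations in (4) telescope, so the bias of $Q_k$ is at most $e_{h-1,l}$. Its standard deviation is at most
$$4^{1-l}+\sum_{j=1}^l4^{j-l}(e_{h-1,j}+e_{h-1,j-1}).$$
If $e_{h-1,j}\le E2^{-j}$ for all $j\ge0$, with $E\ge1$, these two bounds add up to at most $(1+2+6)E2^{-l}$. By (2), applying $f$ costs at most a factor $\sqrt m$, and truncation does not increase the error. Since $e_{0,l}=0$ and $e_{h,0}\le B$, induction gives
$$e_{h,l}\le B(9\sqrt m)^h2^{-l}.\tag{5}$$

The number of calls satisfies $c_{h,l}\le1+m\sum_j16^{l-j}(c_{h-1,j}+c_{h-1,j-1})$. If every reward read in the recursion changes by at most $\delta$, the result changes by at most $\Lambda_{h,l}\delta$, where $\Lambda_{h,l}\le1+\sum_j(\Lambda_{h-1,j}+\Lambda_{h-1,j-1})$. Induction yields
$$c_{h,l}\le(5m)^h32^l,\qquad \Lambda_{h,l}\le5^h2^l.\tag{6}$$

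The deterministic algorithm is the average of $J$ runs of (4), with all tables fixed once and for all.

**Theorem 1** *Let $F$ be any subset of the unit ball of $C(S_d)$ with $\operatorname{fat}(\eta,F)\le A\eta^{-p}$ for $0<\eta\le1$, where $A\ge1$ and $p\ge0$. Consider a structural model with $M$ primitives and constant $L$, and a finite nonempty set $Z_0\subset Z$. There is a deterministic algorithm that computes $V_u(z)$ to within $\varepsilon$, for every $u\in F^M$ and every $z\in Z_0$, at total cost at most*
$$C\,(MA+\ln|Z_0|)^2\,\varepsilon^{-c(1+p)\kappa},\qquad \kappa=1+\frac{\ln(mL)}{\ln(1/\beta)}.$$
*Here $c$ is absolute and $C$ depends only on $m,\beta,L,p$. Randomly drawn tables give such an algorithm with probability at least $1/2$.*

**Proof:** Take the least $H$ with $B\beta^H\le\varepsilon/4$, and then the least $l$ for which the bound (5) on $e_{H,l}$ is at most $\varepsilon/4$. Then
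$$|\mathbb EY_{H,l}(z)-V_u(z)|\le\varepsilon/2.\tag{7}$$
Put $N=(5m)^H32^l$ and $\eta=\varepsilon/(16\,(15L)^H2^l)$. Both $N$ and $1/\eta$ are at most $C\varepsilon^{-c\kappa}$.

Fix $J$ tables. We partition the inputs $(u,z)\in F^M\times Z_0$ by descending through the recursion, starting with the partition by $z$. Suppose that within each part the states at corresponding calls of depth $h$ are at distance at most $\delta_h$, where $\delta_0=0$. Choose a representative of each part. At depth $h$ its runs evaluate $u$ at no more than $JN$ points. Split the part by (3), applied to each of the $M$ primitives at these points.

Now take two inputs in one new part, and compare a reward or a successor state computed at depth $h$. Moving both states to the state of the representative costs at most $2L\delta_h$. At that state the two inputs give results within $\eta$. So we may take
$$\delta_{h+1}=\eta+2L\delta_h\le(3L)^{h+1}\eta,$$
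and the same bound applies to the rewards. After $H$ refinements, (6) shows that inputs in one part have outputs within $\varepsilon/16$ in each of the $J$ runs. For any tables, the number of parts is at most $\mathcal N$, where
$$\ln\mathcal N=\ln|Z_0|+CHMA\,\eta^{-p}\ln^2(2JN/\eta).$$

Let the tables be independent and random, and let $\bar Y$ be the average of the runs. Symmetrization and the maximal inequality for $\mathcal N$ Rademacher averages give
$$\mathbb E\sup_{u,z}|\bar Y-\mathbb E\bar Y|\le\frac\varepsilon8+2B\sqrt{\frac{2\ln(2\mathcal N)}J}.$$
The supremum is measurable because $\bar Y$ is continuous in $u$ and $F$ is separable. Since $\ln^2(2JN/\eta)\le C\sqrt J\ln^2(2N/\eta)$, the right side is at most $\varepsilon/4$ for some
$$J\le C\varepsilon^{-4}\big(\ln|Z_0|+HMA\,\eta^{-p}\ln^2(2N/\eta)\big)^2 .$$
By Markov's inequality the supremum is at most $\varepsilon/2$ with probability at least $1/2$. Together with (7) this bounds the error by $\varepsilon$. The cost is $O(JN)$. □

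In Example 2, for an integer $L$, we may take all polynomials of degree at most $L$ whose coefficients have absolute sum at most 1. The fat-shattering dimension is at most the linear dimension, hence at most $(d+1)^L$. This class allows laws such as $z_i'=(z_i+z_{i+1}z_{i+2}+\xi_i)/3$, in which every coordinate is persistent and all are equally important.

In Example 2 we may also take for $Z_0$ a grid with $\ln|Z_0|=O(d\ln(2/\varepsilon))$. By (13) below, rounding to this grid changes $V_u$ by at most $\varepsilon$. One set of tables then serves all states and all models in the class.

## 4 The *IID* Case

We now show that the hypothesis of Theorem 1 is necessary, even for the simplest dynamics. Let $P_k(\cdot|s)=\nu$ for all $k$ and $s$. Then
$$V_u(s_0)=f(u(s_0))+\beta B\int f(u)\,d\nu .$$
Take an algorithm with error $\varepsilon$, and let $X$ be the set of points it uses for $u=0$. If $g\in F$ vanishes on $X$, the input $u=(g,-g,0,\dots,0)$ produces the same output as $0$. Hence $V_u(s_0)\le2\varepsilon$.

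For the maximum we have $f(u)=|g|$, so
$$\|g\|_{L_1(\nu)}\le2\varepsilon/\beta.\tag{8}$$
This does not use the bound $|g|\le1$. For the smoothed maximum and $|g|\le1$,
$$f_\sigma(u)=\sigma\ln\Big(1+\tfrac2m(\cosh(g/\sigma)-1)\Big)\ge c_{\sigma,m}\,g^2,$$
so $\|g\|_{L_1(\nu)}\le C\sqrt\varepsilon$. In both cases a bound on the number of evaluations that is uniform in $\nu$ gives a bound on $N_1$.

The next lemma converts this into a bound on the fat-shattering dimension. Its proof uses the device of Hobby and Rice [12].

**Lemma 1** *For admissible $F$ we have $\operatorname{fat}(\eta,F)\le2N_1(\eta/2,F)$.*

**Proof:** Let $t_1,\dots,t_N$ be $\eta$-shattered and $n\le N/2$. It suffices to show that $a_n(F,1)\ge\eta/2$. Replacing $g_\sigma$ by $(g_\sigma-g_{-\sigma})/2$, we may assume that $c_i=0$ and $g_{-\sigma}=-g_\sigma$. For $y\in[-1,1]^N$ put
$$g_y=\sum_\sigma g_\sigma\prod_{i=1}^N\frac{1+\sigma_iy_i}2\ \in F.$$
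This is continuous and odd in $y$, and $|g_y(t_i)|\ge\eta$ whenever $|y_i|=1$.

For a unit vector $w\in\mathbb R^{n+1}$, cut $[0,N]$ into consecutive intervals of lengths $Nw_j^2$. Consider the step function equal to $\operatorname{sign}w_j$ on the $j$th interval, and let $y_i(w)$ be its integral over $[i-1,i]$. The map $y(w)$ is continuous and odd, and at least $N-n$ of its coordinates are $\pm1$.

Given any $n$ points, the Borsuk–Ulam theorem yields $w$ such that $g_{y(w)}$ vanishes at all of them. Its $L_1$ norm for the uniform measure on the $t_i$ is at least $\eta/2$. □

**Theorem 2** *Let $F_d$, $d\ge1$, be admissible classes, and fix $m$ and $\beta$. The following statements are equivalent.*

1. *For the maximum, or for some fixed smoothed maximum, the IID problem is tractable in terms of information, uniformly in $\nu$.*
2. *There are $C,a,p\ge0$ with $\operatorname{fat}(\eta,F_d)\le Cd^a\eta^{-p}$ for all $d$ and all $\eta\in(0,1]$.*
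3. *For each $L$, structural models with constant $L$ and polynomially many primitives are tractable in terms of total cost, uniformly in the model.*
4. *The quasilinear problem is tractable in terms of total cost, uniformly in $f$, $s_0$ and the kernels.*

*The same holds for strong tractability, with $a=0$ in 2 and a bounded number of primitives in 3.*

**Proof:** The discussion above and Lemma 1 show that 1 implies 2. By Theorem 1, 2 implies 3. Statement 4 is a special case of 3 by Example 1, and 4 implies 1. None of these steps introduces a new dependence on $d$. □

## 5 General Markov Transition Kernels

By Theorem 2, general kernels are tractable exactly when *IID* kernels are. The exponent, however, can be much larger. We determine it with two lemmas, which show from opposite sides why the number $q$ of (1) appears. Observe that $m\beta^q\le1$, with equality if $q>1$.

**Lemma 2** *Let $E_{k,h}$ be the expectation operators of Markov kernels. Let bounded nonnegative functions $D_h,\Delta_h$ satisfy*
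$$D_h\le\Delta_h+\beta\max_kE_{k,h}D_{h+1},\qquad 0\le h<H.$$
*Let $\nu_h$ be the law at time $h$ of the process that starts at $z_0$ and chooses its actions independently and uniformly. Then*
$$D_0(z_0)\le\sum_{h<H}\|\Delta_h\|_{L_q(\nu_h)}+\beta^H\sup D_H .$$

**Proof:** The functions $(D_h-\beta^{H-h}\sup D_H)_+$ satisfy the same inequalities, so we may assume $D_H=0$. By Jensen's inequality,
$$\int\big(\beta\max_kE_{k,h}D_{h+1}\big)^qd\nu_h\le\beta^q\sum_k\int E_{k,h}(D_{h+1}^q)\,d\nu_h=m\beta^q\int D_{h+1}^q\,d\nu_{h+1}.$$
Hence $\|D_h\|_{L_q(\nu_h)}\le\|\Delta_h\|_{L_q(\nu_h)}+\|D_{h+1}\|_{L_q(\nu_{h+1})}$. Summing over $h$ proves the claim. □

For independent $t_1,t_2,\dots$ with law $\nu$, write $\Phi_h(\varphi)=\mathbb E\max_{i\le m^h}\varphi(t_i)$.

**Lemma 3** *Let $0\le\varphi\le1$ and $H\ge1$. If $\beta^h\Phi_h(\varphi)\le b$ for $0\le h\le H$, then*
$$\|\varphi\|_{L_q(\nu)}\le2Hb/\beta+\beta^H.$$

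**Proof:** For $q=1$ take $h=0$. Let $q>1$, and let $\varphi^*$ be the decreasing rearrangement of $\varphi$ on $[0,1]$. The maximum of $m^h$ samples is at least $\varphi^*(m^{-h})$ with probability at least $1-1/e>1/2$. Thus $\varphi^*(m^{-h})\le2b\beta^{-h}$. Since $\beta^{-q}=m$,
$$\int_0^1(\varphi^*)^q\le\sum_{h=1}^Hm^{1-h}(2b)^qm^h+m^{-H}=H(2b/\beta)^q+\beta^{qH}.$$
Taking $q$th roots completes the proof. □

**Theorem 3** *There is $C$, depending only on $\beta$, such that for every $d$, every admissible $F$ and $\lambda=\ln(2/\varepsilon)$,*
$$N_q(C\lambda\varepsilon,F)-1\ \le\ n(\varepsilon,F)\ \le\ N_q\big(\varepsilon/(C\lambda),F\big).$$
*The upper bound is attained with nonadaptive points that do not depend on $f$. The lower bound holds already for Bellman's equation with infinitely differentiable transition densities, any prescribed $s_0$, and rewards that do not depend on the action.*

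**Proof:** Let $H$ be the least integer with $B\beta^H\le\varepsilon/4$. Then $H=O(\lambda)$.

*Upper bound.* Let $\nu$ be the average of the measures $\nu_0,\dots,\nu_{H-1}$ of Lemma 2, started at $s_0$. Put $a=\beta\varepsilon/(4H)$. Choose a set $X$ of at most $N_q(a,F)$ points such that members of $F$ vanishing on $X$ have $L_q(\nu)$ norm at most $a$. The algorithm selects any $\hat u\in F^m$ that agrees with $u$ on $X$, and returns $V_{\hat u}(s_0)$.

Each $(u_k-\hat u_k)/2$ belongs to $F$ and vanishes on $X$. So $\Delta=\max_k|u_k-\hat u_k|$ satisfies
$$\|\Delta\|_{L_q(\nu)}\le2m^{1/q}a\le2a/\beta.$$
By (2), Lemma 2 applies with $D_h=|V_u-V_{\hat u}|$ and $\Delta_h=\Delta$. Concavity of the $q$th root gives
$$|V_u(s_0)-V_{\hat u}(s_0)|\le H\|\Delta\|_{L_q(\nu)}+2B\beta^H\le\varepsilon.\tag{9}$$

*Lower bound.* Fix a probability measure $\nu$. Since $F$ is equicontinuous, there is $\delta>0$ such that its members vary by at most $\varepsilon$ over distances up to $\delta$. Rounding $\nu$ to a fine grid changes their $L_q$ norms by at most $\varepsilon$. We may therefore assume that $\nu$ has finite support.

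We first describe a finite decision process. Label the vertices $v$ of the complete $m$-ary tree of depth $H$ by independent points $t_v$ with law $\nu$. The states are $s_0$, an absorbing state, and all pairs of a labeling and a vertex. From $s_0$, every action draws a labeling and moves to its root. Action $k$ then moves to the $k$th child, and the leaves lead to the absorbing state. The reward is $g(t_v)$ at $v$, and zero at the other two states. The value at $s_0$ is
$$W(g)=\beta\,\mathbb E\max_{v_0,\dots,v_H}\ \sum_{h=0}^H\beta^hg(t_{v_h}),$$
where the maximum is over paths from the root to a leaf.

Next we realize this process in the cube. To its states $i$ assign disjoint compact sets $U_i\subset S_d$ as follows:

- to $s_0$, the set $\{s_0\}$;
- to the absorbing state, a small ball within distance $\delta$ of $s_0$;
- to a labeled vertex $v$, a small ball within distance $\delta$ of $t_v$.

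Let $\psi_i$ be a smooth density supported in the ball $U_i$. Let $\{\chi_i\}$ be a smooth partition of unity with $\chi_i=1$ on $U_i$. With $p_k(j|i)$ the transition probabilities above, define the smooth densities
$$p_k(t|s)=\sum_{i,j}\chi_i(s)\,p_k(j|i)\,\psi_j(t).$$
Let $V_g$ be the solution of Bellman's equation with all rewards equal to $g\in F$, and assume $g(s_0)=0$. The union of the $U_i$ is invariant, and on $U_i$ the reward is within $\varepsilon$ of the reward of state $i$. By contraction, $|V_g(s_0)-W(g)|\le B\varepsilon$.

Take an algorithm for this problem with error $\varepsilon$ and $n$ evaluations. Let $X$ consist of $s_0$ and the points used for the zero input. Let $g\in F$ vanish on $X$. The inputs $g$, $-g$ and $0$ give the same output, so
$$W(g),\ W(-g)\le b:=3B\varepsilon.\tag{10}$$
Write $\bar g=\int g\,d\nu$. Following a fixed path shows that $\beta|\bar g|\le b$.

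For $1\le h\le H$, let $R_h$ be the difference between the largest and the smallest of the $m^h$ numbers $g(t_v)$ at depth $h$. In $W(g)$ use a path through the largest, and in $W(-g)$ a path through the smallest. Continue both by action 1. The labels at other depths are independent of these choices, so their expected contributions cancel in the sum. Hence
$$\beta^{h+1}\,\mathbb ER_h\le W(g)+W(-g)\le2b.\tag{11}$$

If $t_1,t_2$ are the labels of two different vertices at depth $h$, then
$$\mathbb E|g(t_1)-\bar g|\le\mathbb E|g(t_1)-g(t_2)|\le\mathbb ER_h.$$
Every label $t$ at that depth satisfies $|g(t)|\le R_h+|g(t_1)-\bar g|+|\bar g|$. Therefore
$$\Phi_h(|g|)\le2\,\mathbb ER_h+|\bar g|\le5b\beta^{-h-1}.$$
As $\Phi_0\le\Phi_1$, we have $\beta^h\Phi_h(|g|)\le5b/\beta^2$ for $0\le h\le H$. Lemma 3 gives
$$\|g\|_{L_q(\nu)}\le10Hb/\beta^3+\beta^H=O(\lambda\varepsilon).$$
Since $|X|\le n+1$ and $\nu$ was arbitrary, the lower bound follows. □

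## 6 Unknown Laws of Motion

An error in the law of motion may be amplified by the factor $L$ in each later period. This changes both the norm and the accuracy of the equivalent approximation problem. Let
$$\theta=\min\left\{1,\ \frac{\ln(1/\beta)}{\ln L}\right\},\tag{12}$$
with $\theta=1$ for $L=1$. Then $\beta L^\theta\le1$.

The exponent $\theta$ is familiar from the Hölder continuity of value functions; see, e.g., [11]. We need this property in the following form. If $z,z'$ are at distance at most $\delta$, induction over the iterates $\Gamma_u^h(0)$ gives
$$|V_u(z)-V_u(z')|\le\sum_{h\ge0}\beta^h\min\{2,L^{h+1}\delta\}.$$
Since $\min\{2,t\}\le2t^\theta$, for every $H\ge1$ we obtain
$$|V_u(z)-V_u(z')|\le2H\delta^\theta/\beta+2B\beta^H.\tag{13}$$

**Theorem 4** *Let $r=q\theta$ and $\lambda=\ln(2/\varepsilon)$. There is $C$, depending only on $\beta$ and $M$, such that for every $d$ and every admissible $F$,*
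$$N_r\big((C\lambda^2\varepsilon)^{1/\theta},F\big)\ \le\ n_{L,M}(\varepsilon,F)\ \le\ C\lambda\,N_r\Big(\big(\varepsilon/(C\lambda^2)\big)^{1/\theta},F\Big).$$

**Proof:** Choose $H=O(\lambda)$ with $(2H+1)B\beta^H\le\varepsilon/2$.

*Upper bound.* Define $a$ by $8MH^2a^\theta/\beta=\varepsilon/2$. We construct $\hat u_0,\dots,\hat u_{H-1}\in F^M$ in turn.

In round $h$, let $\nu_h$ be the law of the state at time $h$ under uniform random actions and the laws of motion given by $\hat u_0,\dots,\hat u_{h-1}$. Let $\nu_h'$ be the law of $x_k(z,\xi)$ for independent $z\sim\nu_h$, $\xi\sim\mu$ and uniform $k$. Both measures are known at this stage. Evaluate $u$ at no more than $N_r(a,F)$ points, chosen so that members of $F$ vanishing there have $L_r(\nu_h')$ norm at most $a$. Let $\hat u_h$ agree with $u$ at these points.

Put $\hat V_H=0$ and $\hat V_h=\Gamma_{\hat u_h}(\hat V_{h+1})$. The output is $\hat V_0(z_0)$.

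Let $\varphi_h\le2$ be the pointwise maximum norm of $u-\hat u_h$, and let $D_h=|V_u-\hat V_h|$. Insert $V_u(T_k^{\hat u_h})$ between the two continuation values, and use (2), (13) and $\varphi_h\le2\varphi_h^\theta$. This gives the hypothesis of Lemma 2 for the kernels determined by $\hat u_h$, with
$$\Delta_h(z)=4H\max_k\int\varphi_h(x_k(z,\xi))^\theta\,\mu(d\xi)+2B\beta^H.$$
By Jensen's inequality, the $L_q(\nu_h)$ norm of the maximum is at most
$$\Big(m\int\varphi_h^r\,d\nu_h'\Big)^{1/q}\le\big(mM(2a)^r\big)^{1/q}\le2Ma^\theta/\beta .$$
Lemma 2 now bounds the error by $8MH^2a^\theta/\beta+(2H+1)B\beta^H\le\varepsilon$.

*Lower bound.* Fix $\nu$, let $f$ be the maximum, and use one primitive $g$. From $z_0$ the process draws $h$ uniformly from $\{0,\dots,H\}$. It moves to the root of an $m$-ary tree of depth $h$ whose leaves carry independent labels with law $\nu$. The labeling is part of the state, and actions select children. All these states have reward zero.

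From a leaf with label $t$ the process moves to the point $y=|g(t)|$ of a separate copy of $[0,1]$. There the reward is $y$ and the next state is $\min\{1,Ly\}$. Use the ordinary metric on this interval, and distance 2 for all other pairs of distinct states. The model has constant $L$.

The value at $y$ is $\sum_j\beta^j\min\{1,L^jy\}\ge\beta y^\theta$. To see this, take the term $j=0$ if $\theta=1$, and the term $j=\lceil\ln(1/y)/\ln L\rceil$ if $\theta<1$ and $y>0$. Consequently
$$V_g(z_0)\ge\frac{\beta^3}{H+1}\sum_{h=0}^H\beta^h\Phi_h(|g|^\theta),\qquad V_0(z_0)=0 .$$
If $g$ vanishes at the points that an algorithm with error $\varepsilon$ uses for the zero input, then $V_g(z_0)\le2\varepsilon$. Lemma 3, applied to $|g|^\theta$, gives
$$\|g\|_{L_r(\nu)}^\theta\le4H(H+1)\varepsilon/\beta^4+\beta^H=O(\lambda^2\varepsilon).$$
This proves the lower bound. □

The logarithms in Theorems 3 and 4 do not affect exponents, so we obtain the following.

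**Corollary 1** *For admissible classes $F_d$, let $p(r)\in[0,\infty]$ be the strong exponent of $N_r(\varepsilon,F_d)$. The strong exponent of information equals $p(q)$ for the quasilinear problem. It equals $p(q\theta)/\theta$ for structural models with constant $L$ and a fixed number of primitives.*

If $p(r)$ stays bounded away from zero as $r\to0$, as it does for the Sobolev spaces below, the second exponent tends to infinity with $L$. So unknown laws of motion require some regularity, whereas known ones require none.

## 7 Hilbert Spaces and Weighted Sobolev Spaces

We now compute $p(r)$ when $F$ is the unit ball of a Hilbert space with a continuous reproducing kernel $K$. Such a ball is compact in $C(S_d)$. Write $\bar r=\max\{2,r\}$.

Apart from its constant, the next estimate follows from [10]. We include a short proof by the barrier method of [3].

**Lemma 4** *If $K(x,x)\le K_0^2$ for all $x$, then $a_n(F,r)\le K_0(2/n)^{1/\bar r}$ for $n\ge1$.*

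**Proof:** Let $K_0=1$ and fix $\nu$. We construct sets $X_n$ of at most $n$ points with two properties. First,
$$Q_n(g)=\|g\|^2-\frac n2\int g^2\,d\nu$$
is the square of an equivalent Hilbert norm on the functions vanishing on $X_n$. Second, the reproducing kernel $G$ for this norm satisfies $\int G(x,x)\,d\nu\le1$. Both hold for $X_0=\emptyset$.

Given $X_n$, let $b_i$ be the positive eigenvalues of the integral operator with kernel $G$ on $L_2(\nu)$. They are also the positive eigenvalues of the form $\int g^2d\nu$ relative to $Q_n$, and $\sum b_i\le1$. Hence $Q_{n+1}\ge Q_n/2$ on the same space. The kernel $G'$ of $Q_{n+1}$ has eigenvalues $b_i'=b_i/(1-b_i/2)$. Thus $\sum b_i'\le2$, and the trace has grown by
$$\tfrac12\sum b_ib_i'\le\tfrac12\sum(b_i')^2.$$

Imposing $g(x)=0$ replaces $G'(s,t)$ by $G'(s,t)-G'(s,x)G'(x,t)/G'(x,x)$. This lowers the trace by
$$\frac{\int G'(s,x)^2\,\nu(ds)}{G'(x,x)}.$$
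The $\nu$-integrals of the numerator and the denominator are $\sum(b_i')^2$ and $\sum b_i'\le2$. Unless the trace is already zero, some $x$ therefore lowers it by at least $\frac12\sum(b_i')^2$. Adding this point gives $X_{n+1}$.

If $g\in F$ vanishes on $X_n$, then $\int g^2d\nu\le2/n$ and $|g|\le1$. This implies the claim for every $r$. □

**Lemma 5** *Suppose that there are $N$ points at which every data vector $v\in\mathbb R^N$ has an interpolant of norm at most $|v|_2/\rho$. Then for $n\le N/2$,*
$$a_n(F,r)\ge2^{-1/\min\{2,r\}}\,\rho\,N^{-1/\bar r}.$$

**Proof:** Let $\nu$ be uniform on the $N$ points. The minimal norm interpolant is linear in $v$. So the vectors $v$ whose interpolants vanish at $n$ given points form a subspace of dimension at least $N/2$.

The orthogonal projection onto this subspace has a diagonal entry at least $1/2$. The subspace therefore contains a vector of length $\rho$ with a coordinate at least $\rho/\sqrt2$, which settles $r\ge2$.

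An extreme point of the intersection of the subspace with $[-1,1]^N$ has at least $N/2$ coordinates $\pm1$. Multiplying it by $\rho/\sqrt N$ settles $r<2$. □

The weighted Sobolev space of [20, 21] has the kernel
$$K_d(x,t)=\prod_{j=1}^d\big(1+\gamma_{d,j}\min\{x_j,t_j\}\big).$$
It is the tensor product of univariate spaces with squared norms $g(0)^2+\gamma_{d,j}^{-1}\int(g')^2$. We assume that $1\ge\gamma_{d,1}\ge\dots\ge\gamma_{d,d}\ge0$ and that not all weights vanish. Put
$$\bar\gamma=\sup_d\sum_j\gamma_{d,j},\qquad p_\gamma=\inf\Big\{\tau>0:\ \sup_d\sum_j\gamma_{d,j}^\tau<\infty\Big\}.$$
If $\bar\gamma<\infty$, division by $e^{\bar\gamma/2}$ makes the unit balls $F_d$ admissible. For quasilinear problems this only rescales $\varepsilon$. For structural models we take the primitives from the rescaled balls.

**Theorem 5** *For the weighted Sobolev spaces, the quasilinear problem with arbitrary kernels is strongly tractable iff $\bar\gamma<\infty$. This holds for information and for total cost. In that case*
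$$p(r)=\left(\min\Big\{1,\frac1{2p_\gamma}\Big\}-\frac12+\frac1{\bar r}\right)^{-1},\qquad 0<r<\infty.\tag{14}$$
*The strong exponent of information is $p(q)$. For structural models with constant $L$ it is $p(q\theta)/\theta$.*

**Proof:** We drop the index $d$ from the weights.

*Upper bound.* Let $\bar\gamma<\infty$, and take $\tau\in(1/2,1]$ with $\sup_d\sum_j\gamma_j^\tau<\infty$. We start with a weighted sparse grid, as in [23].

An orthonormal basis of the $j$th univariate space consists of the constant 1 at level 0, the function $\sqrt{\gamma_j}\,x$ at level 1, and $\sqrt{\gamma_j}$ times the integrated Haar functions at levels $l\ge2$. The associated nodes are $0$, $1$ and the peaks of the hat functions. Level $l\ge1$ has at most $2^{l-1}$ functions, and the sum of their squares is at most $\gamma_j2^{1-l}$.

For a vector of levels $\ell$, put $w_\ell=\prod_{\ell_j\ge1}2^{\ell_j-1}$ and $\gamma_\ell=\prod_{\ell_j\ge1}\gamma_j$. Then
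$$\sum_\ell w_\ell\,(\gamma_\ell w_\ell^{-2})^\tau=\prod_j\Big(1+\frac{\gamma_j^\tau}{1-2^{1-2\tau}}\Big)\le A,$$
with $A$ independent of $d$. Let $\delta=(A/n)^{1/\tau}$ and $I=\{\ell:\gamma_\ell w_\ell^{-2}>\delta\}$. The set $I$ is downward closed, and its levels have at most $A\delta^{-\tau}=n$ nodes.

A basis coefficient at level $\ell$ is a linear combination of values at nodes of levels $\le\ell$. So if $g\in F_d$ vanishes at the nodes of $I$, its coefficients at these levels vanish. The Cauchy–Schwarz inequality gives
$$g(x)^2\le\sum_{\ell\notin I}\gamma_\ell/w_\ell\le A\delta^{1-\tau}.$$
Hence Lemma 4 applies with $K_0^2=A\delta^{1-\tau}$ to the subspace of functions vanishing at these nodes. With $n$ further points we obtain, uniformly in $d$,
$$a_{2n}(F_d,r)\le C\,n^{-(1/(2\tau)-1/2+1/\bar r)}.$$
Optimizing over $\tau$ gives the upper bound in (14). Lemma 1 and Theorem 2 then give strong tractability in terms of total cost.

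*Lower bound.* Suppose that $a_n(F_d,r)\le Cn^{-\alpha}$ for all $d$ and $n\ge1$, with $\alpha>0$. We apply Lemma 5 twice.

Take $d$ with $\gamma_1>0$, and the points $(i/N,0,\dots,0)$ for $1\le i\le N$. Piecewise linear interpolation in $x_1$, with value 0 at the origin, allows $\rho^2=\gamma_1/(4N)$. Hence $\alpha\le1/2+1/\bar r$.

Next let $2\le N\le d$ be a power of two with $\gamma_N>0$. Take the $N$ vertices of the cube whose first $N$ coordinates are the rows of a Hadamard matrix, with $-1$ replaced by 0, and whose other coordinates vanish. The values $v$ of $g=\sum_{j\le N}c_j(2x_j-1)$ at these points satisfy $|v|_2^2=N|c|_2^2$. Since $N\gamma_N\le\bar\gamma$,
$$\|g\|^2=\Big(\sum_jc_j\Big)^2+4\sum_j\frac{c_j^2}{\gamma_j}\le\frac{\bar\gamma+4}{\gamma_N}\,|c|_2^2 .$$
So we may take $\rho^2=N\gamma_N/(\bar\gamma+4)$. Lemma 5 and monotonicity of the weights give $\gamma_j\le C'j^{-(2\alpha+1-2/\bar r)}$, uniformly in $d$. Hence $\alpha\le1/(2p_\gamma)-1/2+1/\bar r$, and (14) is proved.

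*Necessity of $\bar\gamma<\infty$.* This also follows from the results of [18] on integration, but a direct argument is short. Let $b=\sum_j\ln(1+\gamma_j)$, which is unbounded in $d$ if $\bar\gamma=\infty$. Draw $N=2\lfloor e^{b/256}/2\rfloor$ independent uniform vertices $t_i$ of the cube.

The mean of $\ln K_d(t_i,t_k)$ is $b/2$ for $i=k$ and $b/4$ otherwise. By Hoeffding's inequality, each one-sided deviation of size $b/16$ has probability at most $e^{-b/128}$. So for some choice of vertices all diagonal entries of the matrix $[K_d(t_i,t_k)]$ are at least $e^{7b/16}$, and all other entries are at most $e^{5b/16}$.

For large $b$ the least eigenvalue of this matrix is then at least $N$. Lemma 5 applies with $\rho=\sqrt N$ and gives $a_{N/2}(F_d,1)\ge1/2$. By (8), an error below $\beta/4$ requires more than $N/2$ evaluations, and this number is unbounded in $d$. □

For example, let $m=2$ and $\beta=0.95$, so that $q\approx13.5$. The strong exponent of information is about $1.74$ if $p_\gamma\le1/2$, and it rises to about $13.5$ at $p_\gamma=1$.

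We conclude with general kernels. For them a single algorithm achieves both the bound on information and a polynomial total cost.

**Corollary 2** *Let $F_d$ be the unit balls of Hilbert spaces with continuous kernels satisfying $K_d(x,x)\le1$. Every quasilinear problem can be solved by an algorithm that uses*
$$O\Big(\big(\varepsilon^{-1}\ln(2/\varepsilon)\big)^{\max\{2,q\}}\Big)$$
*evaluations of $u$ and $O(\varepsilon^{-cq})$ other steps. Here $c$ is absolute and the implied factors depend only on $m$ and $\beta$. For structural models with constant $L$ and a fixed number of primitives, the strong exponent of information is at most*
$$\max\left\{2,\ \frac{\ln\max\{m,L^2\}}{\ln(1/\beta)}\right\}.$$
*Neither exponent of information can be lowered in general.*

**Proof:** Lemma 4 gives $N_r(\varepsilon,F_d)=O(\varepsilon^{-\bar r})$. The bounds on information follow from Theorems 3 and 4.

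In (9) take for $\hat u_k$ the minimal norm interpolant of $u_k$, which belongs to $F_d$. By Lemma 1 we have $\operatorname{fat}(\eta,F_d)=O(\eta^{-2})$. So Theorem 1 applies to $\hat u$ with $p=2$ and $\kappa\le2q$. For known transition kernels the states visited in (4) do not depend on the rewards. Each required value of $\hat u$ is therefore a linear combination of the data with precomputed coefficients. Using accuracy $\varepsilon/2$ in both stages gives the stated cost.

Finally, the weights $\gamma_{d,j}=j^{-1}(1+\ln j)^{-2}$ have $\bar\gamma<\infty$ and $p_\gamma=1$. For the rescaled Sobolev spaces, (14) then gives $p(r)=\bar r$, so both exponents are attained. □
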